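# Pure Significance Tests for Trinomial and Quadrinomial Distributions: the Role of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pure significance test* (PST) of a $k$-cell multinomial hypothesis based on $n$ trials rejects when the observed outcome has small null probability. Perlman (2024) conjectured that its expected $p$-value under the uniform alternative is uniquely maximized by equal cell probabilities. We prove this for $k=3$ and $k=4$ and all sufficiently large $n$, with the exact asymptotic margin. The margin comes from tied outcomes, and for $k=3$ the conjecture becomes false once their effect is removed. For every large $n\equiv0$ or $2\pmod 3$ we exhibit unequal cell probabilities with a larger expected mid-$p$-value, equivalently, with smaller power averaged over exact significance levels. The largest possible excess is determined asymptotically by a series over the Eisenstein integers. We also show that Perlman's Schur-concavity conjecture for repeated observations fails for three binomial observations with $n\ge4$.

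## 1. Expected $p$-values of pure significance tests.

Let $\mathcal S$ be the set of vectors of $k$ nonnegative integers with sum $n$. For $p$ in the probability simplex $\mathcal P_k$, let
$$f_p(x)=n!\prod_{j=1}^k\frac{p_j^{x_j}}{\Gamma(x_j+1)},\qquad x\in\mathcal S,\tag{1}$$
be the multinomial probability mass function. The PST of $H_p:f=f_p$ rejects at outcomes where $f_p$ is small. Perlman (2024), hereafter [P], studies it as the likelihood ratio test of $H_p$ against the uniform distribution on $\mathcal S$.

Let $X\sim f_p$, and let $Y$ be uniform on $\mathcal S$ and independent of $X$. The expected $p$-value (Sackrowitz and Samuel-Cahn (1999)) and the expectation of the mid-$p$-value of Lancaster (1961) are
$$\begin{aligned}\mathrm{EPV}(p)&=\mathrm P[f_p(X)\le f_p(Y)],\\ \mathrm{EMV}(p)&=\mathrm P[f_p(X)<f_p(Y)]+\tfrac12\mathrm P[f_p(X)=f_p(Y)].\end{aligned}$$
The EMV is also the expected randomized $p$-value. It therefore equals the Type 2 error probability of the randomized PST of exact size $\alpha$, averaged over $0<\alpha<1$.

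Write $p_{\rm ecp}=(\frac1k,\dots,\frac1k)$. It is shown in [P] that this null hypothesis is the closest to the uniform alternative in Kullback-Leibler divergence, and it is suggested that it gives a floor for the power of the PST. Conjecture 3.3 of [P] states that
$$\mathrm{EPV}(p_{\rm ecp})>\mathrm{EPV}(p)\qquad\text{for all }p\ne p_{\rm ecp}.\tag{2}$$
The supporting results in [P] concern degenerate $p$ and special cases of the binomial. For the binomial, Conjecture 7.4 of [P] amounts to (2) with EMV in place of EPV. We know of no further published results for $k\ge3$.

Section 2 separates the contribution of ties from the rest of the EPV and estimates both parts. Section 3 shows that the EMV version of (2) fails for the trinomial whenever $n$ is large and $n\not\equiv1\pmod3$ (Proposition 3.2). Section 4 shows that (2) itself nevertheless holds for $k=3,4$ and large $n$ (Proposition 4.1). We give no explicit threshold for $n$ in either result. Section 5 gives a short counterexample to Conjecture 8.1 of [P].

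Lattice-point errors are known to affect multinomial tests; see Yarnold (1972). Bleher, Cheng, Dyson and Lebowitz (1993) and Bleher and Dyson (1994) showed how the distribution and variance of the error for a circle depend on its center. Our trinomial example exploits this dependence, with the new feature that the skewness of the multinomial changes the leading term. The smoothing method that we use is standard; see Iosevich, Sawyer and Seeger (2002).

Coincidences among multinomial coefficients are studied by Andrews, Knopfmacher and Zimmermann (2006), and ties among multinomial modes by Elezović (2026). We need a bound on all ties that is uniform in $p$, and we obtain it from the counting theorem of Pila and Wilkie (2006). The two long proofs are in Appendices 1 and 2.

## 2. Separating the ties.

Define
$$G(p)=\sum_{x,y\in\mathcal S}\min\{f_p(x),f_p(y)\},\qquad T(p)=\sum_{x,y:\ f_p(x)=f_p(y)}f_p(x).$$
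Thus $T(p)$ is the expected number of outcomes tied with $X$, counting $X$ itself. The function $G$ is continuous, $T\le G$, and
$$2|\mathcal S|\,\mathrm{EMV}(p)=G(p),\qquad 2|\mathcal S|\,\mathrm{EPV}(p)=G(p)+T(p).\tag{3}$$

Throughout, $k$ is fixed and limits are taken as $n\to\infty$. Put $\mathcal P(b)=\{p\in\mathcal P_k:\min_j p_j\ge b\}$, and let $\mathrm{Sym}(p)$ be the group of coordinate permutations that fix $p$. Our first result (proved in Appendix 2) says that only the ties forced by symmetry matter.

**Proposition 2.1.** Let $k\ge3$ and $b,\epsilon>0$. Uniformly for $p\in\mathcal P(b)$,
$$T(p)=|\mathrm{Sym}(p)|+O(n^{-1/2+\epsilon}).$$

To describe $G$ when $k=3$, write $e(t)=e^{2\pi it}$ and $\omega=e(1/3)$. Identify $\xi\in\mathbb Z^3/\mathbb Z(1,1,1)$ with the Eisenstein integer $\alpha=\xi_1+\xi_2\omega+\xi_3\omega^2$, and put $g(\alpha)=\mathrm{Re}(\alpha^3)/|\alpha|^2$. Let $U$ have the gamma distribution with shape $3/2$ and scale $1$. For $t\in\mathbb R^3$ with integer coordinate sum, define
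$$W(t)=\sum_{\nu\ge1}\nu^{-3/2}\;\mathrm E\,\Big|\sum_{|\alpha|^2=\nu}e\big(\xi\cdot t+\tfrac19Ug(\alpha)\big)\Big|^2,\qquad \kappa=\frac{3\sqrt3}{16\pi^{5/2}}=0.0185\ldots\tag{4}$$
The inner sum has $O(\nu^\epsilon)$ terms, so the series converges uniformly. Hence $W$ is continuous. It is also $\mathbb Z^3$-periodic, so it attains its maximum. The next result is proved in Appendix 1.

**Proposition 2.2.** Let $k\in\{3,4\}$.

(i) $G(p_{\rm ecp})\to\infty$. There is $b>0$ such that, for large $n$, $G(p)\le\frac14G(p_{\rm ecp})$ whenever $p\notin\mathcal P(b)$.

(ii) $\max_pG(p)=G(p_{\rm ecp})+o(1)$.

(iii) If $k=3$, every maximizer of $G$ satisfies $|p-p_{\rm ecp}|=O(n^{-3/4})$. Uniformly in any such range,
$$G(p)-G(p_{\rm ecp})=\frac{\kappa\,[W(np)-W(np_{\rm ecp})]+o(1)}{\sqrt n}-\Lambda_n(p),\tag{5}$$
where $0\le\Lambda_n(p)=O(n|p-p_{\rm ecp}|^2+n^{-1})$.

## 3. The trinomial case ($k=3$): a counterexample.

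Moving $p$ a distance $O(1/n)$ from $p_{\rm ecp}$ costs only $O(1/n)$ in (5), but it can put $np$ in any position relative to the lattice. We compare the three symmetric positions,
$$W_a=W(\tfrac a3,\tfrac a3,\tfrac a3),\qquad a=0,1,2.$$
Note that $W(np_{\rm ecp})=W_a$ when $n\equiv a\pmod3$.

**Lemma 3.1.** $W_1>W_0+2$ and $W_1>W_2+2$.

**Proof.** Call $\xi_1+\xi_2+\xi_3\bmod3$ the *class* of $\alpha$. Its square is congruent to $|\alpha|^2$, so the terms of $W_a$ with $3\mid\nu$ do not depend on $a$. For the other terms, $\alpha\mapsto-\alpha$ exchanges classes 1 and 2 and changes the sign of $g$. The inner sum in (4) is then $2\,\mathrm{Re}\big(\omega^a\sum e(Ug(\alpha)/9)\big)$, summed over class 1. Since $\mathrm E\,e^{i\tau U}=(1-i\tau)^{-3/2}$,
$$W_a=\text{const}+18\,\mathrm{Re}(\omega^{2a}B),\qquad B=\frac19\sum_{\alpha,\alpha'}\frac{(1-i\tau)^{-3/2}}{|\alpha|^3},\qquad\tau=\frac{2\pi}9\big(g(\alpha)+g(\alpha')\big).$$
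Here $\alpha,\alpha'$ range over class 1 with $|\alpha|=|\alpha'|$. Therefore
$$W_1-W_0=18\sqrt3\,\mathrm{Im}(e^{-i\pi/3}B),\qquad W_1-W_2=18\sqrt3\,\mathrm{Im}\,B.\tag{6}$$

We first show that $\tau$ is never small. Let $\alpha$ have class 1 and $|\alpha|^2=\nu$. Multiplication by $\omega$ preserves both the class and $g$, so we may assume that $t=-2\,\mathrm{Re}\,\alpha$ satisfies $t^2\le\nu$. Then
$$t=\xi_2+\xi_3-2\xi_1\equiv1\pmod3,\qquad g(\alpha)=\tfrac t2\,(3-t^2/\nu).$$
Hence $g(\alpha)\ge1$ or $g(\alpha)\le-2$.

Given a pair $\alpha,\alpha'$, multiply $\alpha'$ by a power of $\omega$ so that $\beta=-(\alpha+\alpha')$ satisfies $|\beta|^2\le\nu$. This $\beta$ has class 1. From $\alpha\alpha'=\nu\beta^2/|\beta|^2$ and $\alpha^3+\alpha'^3=3\alpha\alpha'\beta-\beta^3$ we get
$$g(\alpha)+g(\alpha')=g(\beta)\,(3-|\beta|^2/\nu).$$
Thus every term of $B$ has $\tau\ge4\pi/9$ or $\tau\le-8\pi/9$.

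Next we bound the total weight in $B$. Let $\chi$ be the nontrivial character modulo 3 and put $\varrho(\nu)=\sum_{j\mid\nu}\chi(j)$. For $3\nmid\nu$ there are $3\varrho(\nu)$ elements of class 1 with $|\alpha|^2=\nu$. We have $\varrho^2\le\varrho*\varrho$ (Dirichlet convolution), because on a prime power either $\varrho\le1$ or the inequality reads $(j+1)^2\le\binom{j+3}3$. So the total weight is
$$\sum_{3\nmid\nu}\frac{\varrho(\nu)^2}{\nu^{3/2}}\le\Big[(1-3^{-3/2})\,\zeta(\tfrac32)\sum_{j\ge1}\frac{\chi(j)}{j^{3/2}}\Big]^2<(0.81\cdot2.62\cdot0.74)^2<2.5.$$
The terms with $\nu=1$ have total weight 1, so the others have total weight less than $1.5$.

Finally write $z=(1-i\tau)^{-3/2}=(\cos\theta)^{3/2}e^{3i\theta/2}$, where $\theta=\arctan\tau$.

- If $\nu=1$ then $\tau=4\pi/9$ and $54^\circ<\theta<55^\circ$. Hence $\mathrm{Im}\,z>0.428$ and $\mathrm{Im}(e^{-i\pi/3}z)>0.155$.
- If $\tau\ge4\pi/9$ then $81^\circ<\arg z<135^\circ$, so both imaginary parts are positive.
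- If $\tau\le-8\pi/9$ then $|z|<0.2$ and $-135^\circ<\arg z<-105^\circ$. Hence $\mathrm{Im}\,z>-0.2$ and $\mathrm{Im}(e^{-i\pi/3}z)>-0.2\sin15^\circ>-0.052$.

It follows that $\mathrm{Im}\,B>0.128$ and $\mathrm{Im}(e^{-i\pi/3}B)>0.077$. Now apply (6). $\square$

**Proposition 3.2.** Let $k=3$.

(i) As $n\to\infty$ with $n\equiv a\pmod3$,
$$\max_p\mathrm{EMV}(p)-\mathrm{EMV}(p_{\rm ecp})=\big[\kappa\,(\max W-W_a)+o(1)\big]\,n^{-5/2}.$$

(ii) Define
$$p^*=\begin{cases}\dfrac1{3n}(n+1,\ n+1,\ n-2),&n\equiv0\pmod3,\\[2mm]\dfrac1{3n}(n-1,\ n-1,\ n+2),&n\equiv2\pmod3.\end{cases}$$
For all sufficiently large $n$ in these two residue classes,
$$\mathrm{EMV}(p^*)>\mathrm{EMV}(p_{\rm ecp})+\tfrac1{30}\,n^{-5/2}.$$

**Proof.** Here $2|\mathcal S|=(n+1)(n+2)$. Applying (3) and (5) at a maximizer gives the upper bound in (i). For any $t$ with integer sum, and large $n$, there is a $p$ with $np\equiv t\pmod{\mathbb Z^3}$ and $|p-p_{\rm ecp}|=O(1/n)$. Then $\Lambda_n(p)=O(1/n)$, which gives the lower bound. For (ii), use $W(np^*)=W_1$, Lemma 3.1 and $2\kappa>1/30$. $\square$

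**Remark 3.3.** For these $n$, the PST of $H_{p^*}$ is less powerful than the PST of $H_{p_{\rm ecp}}$ on average over exact sizes. So equal cell probabilities do not give a power floor even in this averaged sense. By (i), the order $n^{-5/2}$ of the violation cannot be increased. We have not determined whether $p_{\rm ecp}$ maximizes the EMV when $n\equiv1\pmod3$. $\square$

## 4. The conjecture for three and four cells.

The ordinary $p$-value counts ties in full, and this restores the extremality of $p_{\rm ecp}$.

**Proposition 4.1.** For $k\in\{3,4\}$,
$$\mathrm{EPV}(p_{\rm ecp})-\sup_{p\ne p_{\rm ecp}}\mathrm{EPV}(p)=\frac{k!-(k-1)!+o(1)}{2|\mathcal S|}\sim\begin{cases}4/n^2,&k=3,\\54/n^3,&k=4.\end{cases}$$
In particular, (2) holds for all sufficiently large $n$.

**Proof.** Put $G_0=G(p_{\rm ecp})$ and take $b$ from Proposition 2.2(i). By Proposition 2.1, $T(p_{\rm ecp})=k!+o(1)$.

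If $p\notin\mathcal P(b)$ then $G(p)+T(p)\le2G(p)\le G_0/2$. If $p\in\mathcal P(b)$ and $p\ne p_{\rm ecp}$ then $|\mathrm{Sym}(p)|\le(k-1)!$. Propositions 2.1 and 2.2(ii) therefore give
$$G(p)+T(p)\le G_0+(k-1)!+o(1)$$
uniformly for $p\ne p_{\rm ecp}$.

For the reverse inequality, fix $n$ and let $p\to p_{\rm ecp}$ with $p_1\ne p_2=\dots=p_k$. Then $G(p)\to G_0$ and $|\mathrm{Sym}(p)|=(k-1)!$. The result follows from Proposition 2.1 and (3). $\square$

**Remark 4.2.** Proposition 2.1 holds for every $k\ge3$. The restriction to $k\le4$ comes from Proposition 2.2(ii), whose proof needs a lattice-point error with mean square $o(n^{(k-1)/2})$. Our estimates do not give this for $k\ge5$, and we do not settle (2) there. $\square$

## 5. Repeated observations.

Suppose that $r$ independent multinomial observations form the rows of a table $(X_{ij})$ with column sums $X_{+j}$. The likelihood ratio test of the whole multinomial family against uniform rows rejects for large values of
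$$L^*=\frac{\prod_{i,j}X_{ij}!}{\prod_jX_{+j}^{X_{+j}}}.$$
For $r=1$, Proposition 4.2 of [P] shows that $\mathrm P_p[L^*\ge c]$ is Schur-concave in $p$, so the test can be calibrated at $p_{\rm ecp}$. Conjecture 8.1 of [P] asserts the same for all $r$. In fact this calibration can understate the size by an exponential factor.

**Proposition 5.1.** Let $k=2$, $r=3$ and $c=\max L^*$. Then
$$\frac{\mathrm P_{(1/3,2/3)}[L^*\ge c]}{\mathrm P_{(1/2,1/2)}[L^*\ge c]}=\frac{1+2^{-n}}2\Big(\frac{32}{27}\Big)^n,$$
which exceeds 1 for every $n\ge4$.

**Proof.** Let $x_1,x_2,x_3$ be the first column, with sum $t$, and let $\mathrm{Ent}$ be the binary entropy in nats. Then $L^*$ is proportional to
$$\exp\Big\{3n\Big[\mathrm{Ent}\Big(\frac t{3n}\Big)-\mathrm{Ent}\Big(\frac13\Big)\Big]\Big\}\Big/\prod_i\binom n{x_i}.\tag{7}$$
If $t\le n$ or $t\ge2n$, then (7) is at most 1. Equality holds exactly for the six nonconstant vectors in $\{0,n\}^3$.

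Otherwise we may assume by symmetry that $t=n+z$ with $0<z\le n/2$. By strict concavity of $\mathrm{Ent}$, the numerator of (7) is less than $2^z$. Since $(n,z,0)$ majorizes $(x_1,x_2,x_3)$ and binomial coefficients are log-concave, the denominator is at least $\binom nz\ge2^z$. So (7) is less than 1.

Hence $\mathrm P_p[L^*\ge c]=3(p_1p_2)^n(p_1^n+p_2^n)$, and the result follows. $\square$

## Appendix 1

**Proof of Proposition 2.2.** Put $d=k-1\in\{2,3\}$, $R=\sqrt n$ and $L=\log n$. Let $\Pi$ and $\Pi_0$ be the hyperplanes $\sum x_j=n$ and $\sum x_j=0$. Volume on them means $dx_1\cdots dx_d$, which is Euclidean volume divided by $\sqrt k$. For $p$ with positive coordinates, (1) defines $f_p$ on
$$\Pi^+=\{x\in\Pi:\ x_j>-1\text{ for all }j\},$$
whose integer points are exactly $\mathcal S$. Positive constants $c,C$ may change from line to line, and $n$ is large.

*Step 1: the boundary of the simplex.* Label the cells so that $p_1$ is smallest, and put
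$$F(x)=\prod_{j\le d}\Big(1+\frac{(x_j-np_j)^2}{1+np_j}\Big).$$
Hölder's inequality and the binomial moment bound $\mathrm E(X_j-np_j)^{2d}\le C(1+np_j)^d$ give $\mathrm EF(X)\le C$. By the Cauchy-Schwarz inequality,
$$G(p)\le\Big(\sum_x\sqrt{f_p(x)}\Big)^2\le C\sum_x\frac1{F(x)}\le C\prod_{j\le d}(1+np_j)^{1/2}\le C(p_1+n^{-1})^{1/2}R^d,\tag{8}$$
where $C$ depends only on $k$. (The first inequality is familiar from the theory of guessing; cf. Arikan (1996).) In Steps 2-4 we assume $p\in\mathcal P(b)$, and constants may depend on $b$.

*Step 2: the level sets.* Let $\ell(t)=\log\Gamma(t+1)$. The function $f_p$ is strictly log-concave on $\Pi^+$ and vanishes on its boundary. It has a unique maximizer $m$, at which $\ell'(m_j)-\log p_j$ does not depend on $j$. Since $e^{\ell'(t)}=t+\frac12+O(1/t)$ as $t\to\infty$,
$$m=np+\tfrac k2(p-p_{\rm ecp})+O(1/n).\tag{9}$$
Put $\mu=m/n$. Then $\mu\in\mathcal P(b/2)$, and $\mu=p_{\rm ecp}$ when $p=p_{\rm ecp}$. Define
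$$\lambda(x)=\Big[2\log\frac{f_p(m)}{f_p(x)}\Big]^{1/2},\qquad K(s)=\{x\in\Pi^+:\lambda(x)\le s\}.$$

For $0<s\le3L$ and $w\in\Pi_0$ with $|w|\le2$, Taylor's formula gives $\lambda(m+Rsw)^2=s^2q(\mu,s/R,w)$, where
$$\begin{aligned}q(\mu,\sigma,w)&=2\sum_jw_j^2\int_0^1(1-t)\,n\ell''\big(n(\mu_j+t\sigma w_j)\big)\,dt\\&=\sum_j\frac{w_j^2}{\mu_j}-\frac\sigma3\sum_j\frac{w_j^3}{\mu_j^2}+O(\sigma^2+n^{-1}).\end{aligned}\tag{10}$$
Thus
$$K(s)=m+Rs\,\Omega(\mu,s/R),\qquad \Omega(\mu,\sigma)=\{w:\ q(\mu,\sigma,w)\le1\}.$$

On compact subsets of $(0,\infty)$, $n\ell''(nt)=1/t+O(1/n)$, together with all derivatives in $t$. So for small $|\sigma|$ the bodies $\Omega$ are smooth and convex, with curvature bounded away from zero. Let $v(\mu,\sigma)$ be the volume of $\Omega$, let $h(\sigma,\cdot)$ be its support function, and let $\mathcal K(\sigma,\xi)$ be its Gaussian curvature at the point with outer normal $\xi$. By the implicit function theorem these are smooth in $\mu$, $\sigma$ and the direction. They and their derivatives of each fixed order are within $O(1/n)$ of their limits.

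We also regard $\lambda$ as a function of $z=(x-m)/R$. On $K(3L)$, the derivatives of $\lambda^2$ of each order $\ge2$ are bounded and its Hessian is uniformly positive definite. Hence $\lambda\asymp|z|$ and $|\nabla_z\lambda|\le C$.

*Step 3: volume and discrepancy.* Let $N(s)=|K(s)\cap\mathcal S|$, let $V(s)$ be the volume of $K(s)$, and put $D=N-V$. For $s\le3L$,
$$V(s)=(Rs)^dv(\mu,s/R),\qquad|D(s)|\le C(1+Rs)^{d-1},\tag{11}$$
the second by convexity. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and write
$$\langle F\rangle=\int_0^\infty F(s)\,\psi(s/L)\,se^{-s^2/2}ds.$$
Since $f_p(x)=f_p(m)\int_{\lambda(x)}^\infty se^{-s^2/2}ds$, we have
$$G(p)=f_p(m)\int_0^\infty N(s)^2se^{-s^2/2}ds,\qquad1=f_p(m)\int_0^\infty N(s)\,se^{-s^2/2}ds.$$
Now $N\le|\mathcal S|$, and $e^{-L^2/2}$ is smaller than every power of $1/n$. So $G(p)=\langle N^2\rangle/\langle N\rangle+O(R^{-2})$.

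The terms linear in $D$ are negligible. For $i=0,1$,
$$\langle V^iD\rangle=\sum_{x\in\mathcal S}\Phi_i(\lambda(x))-\int_{\Pi^+}\Phi_i(\lambda(x))\,dx,\qquad\Phi_i(t)=\int_t^\infty V(s)^i\,\psi(s/L)\,se^{-s^2/2}ds.$$
As a function of $z$, $R^{-id}\Phi_i(\lambda)$ is supported in $|z|\le CL$, and its weak derivatives of order at most $d+2$ are bounded by $L^C$. This is clear for $|z|\ge1$. For $|z|\le1$, the function $\Phi_0(\lambda)=\text{const}+e^{-\lambda^2/2}$ is smooth. Also $R^{-d}\Phi_1(t)$ is a constant plus $t^{d+2}$ times a function with bounded derivatives, while the $j$th derivatives of $\lambda$ are $O(|z|^{1-j})$. The chain rule gives the claim.

Poisson summation over the $z$-lattice, whose mesh has order $1/R$, now gives $\langle V^iD\rangle=O(R^{id-2}L^C)$. Since $\langle V\rangle\asymp R^d$,
$$G(p)=\tilde G(\mu)+\frac{\langle D^2\rangle}{\langle V\rangle}+O(R^{-2}L^C),\qquad\tilde G(\mu):=\frac{\langle V^2\rangle}{\langle V\rangle}.\tag{12}$$

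By (10) and (11), with convergence in $C^2(\mathcal P(b/2))$ and a constant $C_d>0$,
$$R^{-d}\langle V\rangle\to(2\pi)^{d/2}\prod_j\mu_j^{1/2},\qquad R^{-d}\tilde G(\mu)\to C_d\prod_j\mu_j^{1/2}.\tag{13}$$
The last limit has a unique, nondegenerate maximum at $p_{\rm ecp}$. For each $n$ the gradient of $\tilde G$ vanishes there by symmetry. Therefore
$$cR^d|\mu-p_{\rm ecp}|^2\le\tilde G(p_{\rm ecp})-\tilde G(\mu)\le CR^d|\mu-p_{\rm ecp}|^2.\tag{14}$$

*Step 4: the mean square of the discrepancy.* Suppose that $|\mu-p_{\rm ecp}|=O(1/R)$. We shall show that
$$\langle D^2\rangle=O(R)\ \text{ if }k=3,\qquad\langle D^2\rangle=o(R^3)\ \text{ if }k=4,\tag{15}$$
and that
$$\langle D^2\rangle=\frac{R}{8\pi^{3/2}}\,[W(m)+o(1)]\quad\text{if }k=3\text{ and }|\mu-p_{\rm ecp}|=o(1/R).\tag{16}$$

Frequencies $\xi$ range over $\mathbb Z^k/\mathbb Z(1,\dots,1)$. The number $e(\xi\cdot x)$ is well defined for $x\in\Pi$. In all other expressions $\xi$ stands for its orthogonal projection on $\Pi_0$.

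Let $\varphi$ be a smooth even probability density supported in the unit ball of $\Pi_0$, and let $\varphi_\delta$ be its rescaling to radius $\delta=R^{-0.55}$. Let $N_\delta(s)$ be the sum of $1_{K(s)}*\varphi_\delta$ over the integer points of $\Pi$. Since $|\nabla_z\lambda|\le C$,
$$N_\delta(s-\eta)\le N(s)\le N_\delta(s+\eta),\qquad\eta=C\delta/R,\quad2/R\le s\le2L.\tag{17}$$

We use the classical formula for the Fourier transform of a smooth convex body with positive curvature (Herz (1962); Hörmander (1983), §7.7). With Euclidean measure, and for $|\zeta|\ge c$,
$$\int_\Omega e(\zeta\cdot w)\,dw=J(\zeta)+\overline{J(-\zeta)}+O(|\zeta|^{-(d+3)/2}),\qquad J(\zeta)=\frac{e\big(h(\zeta)-\frac{d+1}8\big)}{2\pi\,\mathcal K(\zeta)^{1/2}|\zeta|^{(d+1)/2}}.$$
The error is uniform over bodies with bounded derivatives and curvature bounded below. By Poisson summation, for $1/R\le s\le3L$,
$$N_\delta(s)-V(s)=\mathrm{Re}\sum_{0<|\xi|\le R^{0.6}}A_\xi(s)+O(L),\tag{18}$$
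$$A_\xi(s)=\frac{(Rs)^{(d-1)/2}\,\hat\varphi(\delta\xi)}{\pi\sqrt k\;\mathcal K(s/R,\xi)^{1/2}\,|\xi|^{(d+1)/2}}\;e\Big(\xi\cdot m+Rs\,h(s/R,\xi)-\frac{d+1}8\Big).$$
The frequencies above $R^{0.6}$ are negligible because $\hat\varphi$ decays rapidly.

Fix $M\ge0$ and put
$$I_M=R^{1-d}\int_{1/R}^{3L}\Big|\sum_{M<|\xi|\le R^{0.6}}A_\xi(s)\Big|^2se^{-s^2/2}ds.$$
Expand the square. Each pair $\xi,\xi'$ contributes $O\big((|\xi||\xi'|)^{-(d+1)/2}\big)$. By Step 2,
$$\frac d{ds}\big[Rs\,h(s/R,\xi)\big]=\frac{R|\xi|}{\sqrt k}+O(L|\xi|),\qquad\frac{d^2}{ds^2}\big[Rs\,h(s/R,\xi)\big]=O(|\xi|).$$
If $\big||\xi|-|\xi'|\big|\ge R^{-1/4}$, the phase difference has first derivative at least $cR^{3/4}$ in absolute value and second derivative $O(R^{0.6})$. One integration by parts then gains a factor $R^{-3/4}$. So all such pairs together contribute $O(R^{0.6(d-1)-3/4})$. The remaining pairs are counted directly.

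- If $d=3$, each $\xi$ has $O(|\xi|^2)$ partners $\xi'$. They contribute $O(\sum|\xi|^{-2})=O(R^{0.6})$.
- If $d=2$, then $|\xi|^2=\frac23\nu$ with $\nu=|\alpha|^2$, and each $\nu$ occurs $O(\nu^{0.05})$ times. Pairs with $\nu=\nu'$ contribute $O((1+M)^{-0.8})$. Each $\nu$ has $O(R^{-1/4}\nu^{1/2})$ partners $\nu'\ne\nu$. They contribute $O\big(R^{-1/4}\sum_{\nu\le CR^{1.2}}\nu^{-0.9}\big)=O(R^{-0.13})$.

Thus
$$I_M=O(R^{0.6})\ \text{ if }d=3,\qquad I_M=O\big((1+M)^{-0.8}+R^{-0.13}\big)\ \text{ if }d=2.\tag{19}$$

Let $P_M=\mathrm{Re}\sum_{0<|\xi|\le M}A_\xi$. On $[2/R,2L]$, a shift of $s$ by $\pm\eta$ changes $V$ and $P_M$ by $O_M(R^{d-1}\delta L^C)$ and changes $se^{-s^2/2}$ by a bounded factor. On $[0,2/R]$, both $D$ and $P_M$ are $O_M(1)$. So (17) and (18) give
$$\langle(D-P_M)^2\rangle\le CR^{d-1}I_M+O_M(R^{2d-3.1}L^C).\tag{20}$$
Taking $M=0$ proves (15).

Now let $k=3$ and $|\mu-p_{\rm ecp}|=o(1/R)$. By (10), $q=3|w|^2-3\sigma\sum w_j^3+O(\sigma^2)+o(1/R)$. The projected frequency satisfies $\sum\xi_j^3=\frac29\mathrm{Re}(\alpha^3)$. So, for fixed $\xi$,
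$$h(\sigma,\xi)=\frac{|\xi|}{\sqrt3}+\frac{\sigma\sum\xi_j^3}{6|\xi|^2}+O(\sigma^2)+o(1/R)=\frac{\sqrt{2\nu}}3+\frac{\sigma g(\alpha)}{18}+O(\sigma^2)+o(1/R).$$
Also $\mathcal K\to\sqrt3$ and $\hat\varphi(\delta\xi)\to1$. For fixed $s$ it follows that
$$\frac{P_M(s)}{\sqrt{Rs}}=\frac1{2^{3/4}\pi}\,\mathrm{Re}\sum_{1\le\nu\le3M^2/2}\frac{e\big(\frac13Rs\sqrt{2\nu}-\frac38\big)}{\nu^{3/4}}\sum_{|\alpha|^2=\nu}e\Big(\xi\cdot m+\frac{s^2g(\alpha)}{18}\Big)+o(1),$$
and the left side is $O_M(1)$ on $(0,2L]$.

Square this and integrate, using dominated convergence. By the Riemann-Lebesgue lemma, only the product of each $\nu$-term with its own conjugate survives. Under $u=s^2/2$, the measure $s^2e^{-s^2/2}ds$ becomes $\sqrt{\pi/2}$ times the law of $U$. Hence $8\pi^{3/2}\langle P_M^2\rangle/R$ differs by $o(1)$ from the partial sum of $W(m)$ over $\nu\le3M^2/2$. Letting $n\to\infty$ and then $M\to\infty$ in (19) and (20) proves (16).

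*Step 5: conclusion.* By (12) and (13), $G(p_{\rm ecp})\ge cR^d$ with $c$ depending only on $k$. Together with (8), this proves (i).

Let $p$ maximize $G$. Then $p\in\mathcal P(b)$ by (i), and (12) and (14) give
$$0\le G(p)-G(p_{\rm ecp})\le\frac{\langle D^2\rangle}{\langle V\rangle}-cR^d|\mu-p_{\rm ecp}|^2+O(R^{-2}L^C).\tag{21}$$
By (11), the first term on the right is $O(R^{d-2})$, so $|\mu-p_{\rm ecp}|=O(1/R)$. Now (15) applies and shows that this term is $o(1)$. This proves (ii).

If $k=3$ the term is $O(1/R)$, so (21) and (9) give $|p-p_{\rm ecp}|=O(R^{-3/2})$. For any $p$ in such a range, (9) gives $m=np+o(1)$, and (13) gives $\langle V\rangle\sim2\pi n/(3\sqrt3)$. By (16) and the uniform continuity of $W$,
$$\frac{\langle D^2\rangle}{\langle V\rangle}=\frac{\kappa W(np)+o(1)}{R}.$$
Then (5) follows from (12), with $\Lambda_n(p)=\tilde G(p_{\rm ecp})-\tilde G(\mu)$. The bounds on $\Lambda_n$ follow from (14) and (9). $\square$

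## Appendix 2

Here $k\ge3$ is arbitrary, and $d,R,L,\Pi,\Pi^+$ are defined as in Appendix 1. Van den Dries and Speissegger (2000) constructed an o-minimal expansion of the real field that defines the exponential function and the gamma function on $(0,\infty)$. *Definable* refers to this structure. In particular, $f_p(x)$ is a definable function of real $(n,p,x)$ with $n>0$, all $p_j>0$ and $x\in\Pi^+$.

We use the following form of the Pila-Wilkie theorem (Pila (2011), Theorem 3.6).

**Counting Theorem.** Let $(Z_t)$ be a definable family of subsets of $\mathbb R^N$ and let $\epsilon>0$. There are a constant $C$ and finitely many definable families of sets with the following property. For every $t$ and $n\ge1$, the integer points of $Z_t\cap[-n,n]^N$ are covered by at most $Cn^\epsilon$ members of these families, called *blocks*. Each of these blocks lies in $Z_t$ and is a connected, relatively open subset of a semialgebraic set.

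A block is thus a countable union of semialgebraic subsets of $Z_t$. The next lemma shows that such subsets are small in our setting.

**Lemma A.1.** Let $k\ge3$ and let all $p_j>0$.

(i) For $c>0$, every semialgebraic subset of $\{y\in\Pi^+:f_p(y)=c\}$ is finite.

(ii) Every semialgebraic subset of
$$Z=\{(x,y)\in\Pi^+\times\Pi^+:\ f_p(x)=f_p(y),\ y\notin\mathrm{Sym}(p)\,x\}$$
has an $x$-projection of dimension less than $d$.

**Proof.** Formula (1) defines an entire function on $\mathbb C^k$ that vanishes exactly when some coordinate is a negative integer.

We also use a standard fact. The complex Zariski closure $\mathcal V$ of a connected semialgebraic real-analytic manifold is irreducible and has the same dimension, and an entire function that vanishes on the manifold vanishes on $\mathcal V$. (The manifold contains an open piece of the real locus near a smooth point of $\mathcal V$, and the smooth points form a connected dense set.)

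(i) An infinite semialgebraic subset contains an analytic semialgebraic arc, and $f_p\equiv c$ on its Zariski closure. Some coordinate is nonconstant on this curve, so it takes all but finitely many complex values. In particular it takes a negative integer value, and there $f_p=0$. This is a contradiction.

(ii) Suppose not. By semialgebraic choice, $Z$ contains the graph of an analytic semialgebraic map $y=y(x)$ on a ball in $\Pi^+$. The Zariski closure $\mathcal V$ of this graph has dimension $d$, and $f_p(x)=f_p(y)$ on $\mathcal V$.

Fix $i$. For infinitely many negative integers $a$, the set $\mathcal V\cap\{x_i=a\}$ is nonempty. Choose an irreducible component $\mathcal C_a$ of it, which has dimension $d-1$. On $\mathcal C_a$ we have $f_p(y)=0$. An irreducible complex variety is not a countable union of proper subvarieties, so some $y_j$ is a constant negative integer on $\mathcal C_a$. One index $j=j(i)$ works for infinitely many $a$.

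On the smooth part of $\mathcal V$, the algebraic form $dx_i\wedge dy_j$ therefore vanishes at the points of infinitely many disjoint hypersurfaces. Hence it vanishes identically, and on the ball
$$y_{j(i)}=\phi_i(x_i)$$
for an analytic function $\phi_i$. This function is not constant, since $y_j>-1$ on the graph while $y_j\le-1$ somewhere on $\mathcal V$. Because $k\ge3$, any two coordinates of $x$ vary independently, so $i\mapsto j(i)$ is a permutation.

For the same reason, if $\sum_iu_i(x_i)$ is constant on a ball in $\Pi$, then the identities $u_i'(x_i)=u_l'(x_l)$ force all $u_i$ to be affine with a common slope. Applying this to $\sum_i\phi_i(x_i)=n$ gives $\phi_i(t)=\gamma t+b_i$ with $\gamma\ne0$. Applying it to $\log f_p(x)-\log f_p(y)=0$ gives
$$\ell''(t)=\gamma^2\ell''(\gamma t+b_i),\qquad\ell(t)=\log\Gamma(t+1).$$

The function $\ell''$ is meromorphic, with poles exactly at the negative integers. So $t\mapsto\gamma t+b_i$ permutes the negative integers, which forces $\gamma=1$ and $b_i=0$. Thus $y_{j(i)}=x_i$. The common slope in the second application shows that $p_i/p_{j(i)}$ does not depend on $i$, so it equals 1. Hence $y\in\mathrm{Sym}(p)\,x$, contrary to the definition of $Z$. $\square$

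**Proof of Proposition 2.1.** Let $t_p(x)=|\{y\in\mathcal S:f_p(y)=f_p(x)\}|$, so that $T(p)=\mathrm E\,t_p(X)$. The sets in Lemma A.1 form definable families with parameters $(n,p,c)$. The constants in the Counting Theorem therefore do not depend on these parameters.

By Lemma A.1(i), a block in a level set of $f_p$ is countable and connected, so it is a point. Hence
$$t_p(x)\le Cn^\epsilon\qquad\text{for all }x\in\mathcal S.\tag{22}$$

Call $x\in\mathcal S$ *exceptional* if two of its coordinates are equal, or if $(x,y)\in Z$ for some $y\in\mathcal S$. For every other $x$ we have $t_p(x)=|\mathrm{Sym}(p)|$. By Lemma A.1(ii), the $x$-projection of a block in $Z$ has measure zero. So the exceptional points lie in $O(n^\epsilon)$ subsets of $\Pi$ with empty interior, drawn from finitely many definable families.

By cell decomposition in families, each such subset is a union of $O(1)$ cells, each of which projects injectively onto $d-1$ of the coordinates $x_1,\dots,x_d$. It therefore contains $O((RL)^{d-1})$ integer points of the cube $\max_j|x_j-np_j|\le RL$.

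For $p\in\mathcal P(b)$, Stirling's formula gives $\max_{\mathcal S}f_p=O(R^{-d})$. By Hoeffding's inequality, $X$ lies outside the cube with probability at most $2ke^{-2L^2}$. Thus $X$ is exceptional with probability $O(n^\epsilon L^{d-1}/R)$. With (22) this gives
$$T(p)=|\mathrm{Sym}(p)|+O(n^{-1/2+2\epsilon}L^{d-1}).$$
Since $\epsilon$ is arbitrary, the result follows. $\square$
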